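# Memory vs. Throughput for Rate Allocation Without Queue Lengths in Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the capacity region of an $M$-user Gaussian multiple access channel with fixed gains can be stabilized without queue-length information. The policies are deterministic finite-state machines that see only which users have enough data to transmit, and that give each such user a positive rate. Arrival rates are fixed but unknown, and stability is required for all arrivals of bounded burstiness. We show that $M!$ states are necessary and sufficient for throughput optimality. For signal-to-noise ratios in a fixed interval and $M\to\infty$, we then analyze smaller memories. Greedy utility maximization over the active users stabilizes a fraction $(1+o(1))\ln\ln M/\ln M$ of the region. For every $\beta\ge1$, the supremum of the fractions attainable with $O(\ln^\beta M)$ bits of memory is exactly $\beta/(\beta+1)$. In particular, for polynomially many states it is one half. The achievability results also hold for i.i.d. arrivals with finite variance.

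## I. Introduction

A multiple access channel (MAC) with bursty users needs a rule for dividing its capacity among them. The Gaussian MAC has a polymatroid capacity region whose corners correspond to decoding orders [1]. When the arrival rates are unknown, the standard rules choose among these corners by looking at the queues. The max-weight policy of Tassiulas and Ephremides [2] amounts here to decoding the longest queue last, as in Yeh and Cohen [3]. It can be combined with congestion control to maximize a utility [4].

ParandehGheibi, Médard, Ozdaglar and Eryilmaz [5] identify the stability region of this channel with its capacity region. They point out that collecting queue lengths is expensive, and they advocate a greedy policy that maximizes the utility slot by slot. Its utility loss under fading is bounded in [6]. However, the stabilizing scheme in [5] is tuned to the arrival rates, and the stability of the greedy policy is not analyzed. This suggests a question: *how much of the region survives when neither the arrival rates nor the queue lengths are known?*

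A related literature treats scheduling with limited information. Borst, Jonckheere and Leskelä [7] give stability conditions for queues whose service rates are prescribed functions of the queue state. Mohan, Gopalan and Kumar [8] construct throughput optimal policies from empty/nonempty feedback for special conflict graphs. Bonald and Comte [9] stabilize a polymatroid region by first-come-first-served service, which keeps track of the order of all waiting jobs. Gamarnik, Tsitsiklis and Zubeldia [10] study how much memory a load-balancing dispatcher needs for stability. We know of no earlier result relating the stable throughput of the Gaussian MAC to the memory of the scheduler.

In this paper, the policy sees one bit per user, saying whether that user has enough data to transmit. It is deterministic, and it gives every such user a positive rate. Its *efficiency* is the largest scaling of the capacity region on which it is stable for all arrivals of bounded burstiness. For fixed channel gains we prove the following.

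| Policies | Best efficiency |
|---|---|
| One state | $(1+o(1))\ln\ln M/\ln M$, attained by the greedy policy |
| At most $M^\nu$ states, $\nu<1$ | $\Theta(\ln\ln M/\ln M)$ |
| $O(\ln^\beta M)$ bits, $\beta\ge1$ | supremum $\beta/(\beta+1)$ |
| $M!$ states | $1$, which fewer states cannot attain |

The last row holds for all $M$ and all signal-to-noise ratios (SNRs). The other rows hold as $M\to\infty$ with the SNRs in a fixed interval. Their upper bounds use arrival sequences tailored to the policy. The third row is the main result. Its achievability part uses hashing, and its converse uses the spread lemma behind the sunflower bounds of Alweiss, Lovett, Wu and Zhang [11].

Section II sets up the model. Section III develops a stability criterion and finds the memory needed for throughput optimality. Section IV treats the greedy policy, and Section V proves the main result. Section VI concludes.

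## II. System Model

Users $\mathcal M=\{1,\dots,M\}$ transmit to one receiver over a Gaussian MAC, with received SNRs $P_i>0$. Write $x(S)=\sum_{i\in S}x_i$. The capacity region is
$$\mathcal C=\{R\in\mathbb R_+^M: R(S)\le f(S)\text{ for all }S\subseteq\mathcal M\},\qquad f(S)=\tfrac12\ln\big(1+P(S)\big).$$
Let $F=f(\mathcal M)$. Time is slotted, and any rate vector in $\mathcal C$ can be delivered in one slot.

The queues evolve as
$$Q_i(t+1)=Q_i(t)-\mu_i(t)+a_i(t),$$
where $a_i(t)\ge0$ is the arrival and $\mu_i(t)$ is the service. The total backlog is $\Phi(t)=\sum_iQ_i(t)$. As in the coding scheme of [5], a user transmits only when it has a full block of data. Thus we fix $\theta\ge\max_if(\{i\})$ and call the users in $A(t)=\{i:Q_i(t)\ge\theta\}$ *active*.

**Definition 1 (Policy).** A policy $\pi$ consists of a finite state set $\Sigma$ and maps $r,\delta$, with
$$\mu(t)=r(\sigma(t),A(t))\in\mathcal C,\qquad \sigma(t+1)=\delta(\sigma(t),A(t)).$$
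We require that $r_i(\sigma,A)>0$ exactly when $i\in A$. The *memory* of $\pi$ is $\log_2|\Sigma|$ bits.

A policy is *non-idling* if the active users always receive total rate $f(A)$. This property alone forces $r_i\ge f(A)-f(A\setminus\{i\})>0$ for $i\in A$.

The policies we construct use *priority orders*. Active user $i$ receives $f(S\cup\{i\})-f(S)$, where $S$ is the set of active users ahead of it. Successive decoding achieves these rates [1]. Every initial segment $W$ of the order then receives total rate $f(W\cap A)$.

Following Cruz [12], we call the arrivals *$(\lambda,B)$-regulated*, where $B\ge1$, if
$$\sum_{t\in I}a_i(t)\le\lambda_i|I|+B$$
for every user $i$ and every interval of slots $I$.

**Definition 2 (Efficiency).** The stability region $\Lambda(\pi)$ is the set of $\lambda$ such that the queues are bounded for every initial condition, every $B$ and every $(\lambda,B)$-regulated arrival sequence. The efficiency of $\pi$ is
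$$\gamma(\pi)=\sup\{c\ge0:\ c\,\mathcal C\subseteq\Lambda(\pi)\}.$$
The policy is *throughput optimal* if $\gamma(\pi)=1$.

Let all SNRs lie in $[P_-,P_+]\subset(0,\infty)$. In statements about $M\to\infty$ this interval is fixed, and error terms are uniform over SNRs and policies. Put $g_\pm(x)=\frac12\ln(1+xP_\pm)$. Then $g_-(|S|)\le f(S)\le g_+(|S|)$, and $g_\pm(x)=\frac12\ln x+O(1)$ for $x\ge1$.

Concavity gives $g_-(s)\ge g_-(u)\min\{s/u,1\}$. Hence, for $\lambda\ge0$,
$$\lambda(\mathcal M)\le y\ \text{ and }\ \max_i\lambda_i\le y/u\quad\Longrightarrow\quad\lambda\in\frac{y}{g_-(u)}\,\mathcal C.\tag{1}$$

## III. Stability Region and Finite Memory

Our positive results establish a property that covers both regulated and random arrivals. Say that $\pi$ *drains* $\lambda$ if there is a constant $K$ such that
$$\Phi(t)\le KB\quad\text{for all }t\ge K\Phi(0),$$
for every initial condition and all $(\lambda,B)$-regulated arrivals. Constants written $K,K',\dots$, or hidden in $O(B)$, may depend on the channel, the policy and $\lambda$. They never depend on $B$, on time, or on the initial condition.

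**Lemma 1.** If $\pi$ drains $\lambda$, then $\lambda\in\Lambda(\pi)$. If, in addition, the vectors $a(t)$ are i.i.d. with mean $\lambda$ and finite second moments, then the queues are strongly stable:
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\Phi(t)<\infty.$$

*Proof.* The first claim is immediate. For the second we use state-dependent sampling, as in Dai and Meyn [13]. The first $t$ arrival vectors, padded with zeros, are $(\lambda,B_t)$-regulated with
$$B_t=1+2\max_i\max_{s\le t}\Big|\sum_{\tau<s}(a_i(\tau)-\lambda_i)\Big|.$$
Doob's inequality gives $\mathbb EB_t^2=O(t)$.

Set $t_0=0$, $x_n=\Phi(t_n)$ and $t_{n+1}=t_n+\lceil Kx_n\rceil+1$. Conditionally on the past at time $t_n$,
$$\mathbb E\,x_{n+1}^2\le K'(1+x_n)\le K''+x_n^2/2.$$
So $\sup_n\mathbb Ex_n^2<\infty$. The conditional mean of $\sum_{t_n\le t<t_{n+1}}\Phi(t)$ is $O(1+x_n^2)$. Since $t_T\ge T$, summing over $n<T$ proves the claim. ∎

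A policy cannot see which queues are long. It can only notice that some users remain active while others come and go. The next lemma shows that it suffices to serve the former well after a bounded number of such changes.

For an interval $I$, let $\mathcal A(I)=\{A(t):t\in I\}$, and let $V(I)$ be the set of users active throughout $I$. Cut $I$ from the left into *rounds*, ending each round as soon as every member of $\mathcal A(I)$ has occurred in it. A possibly empty *remainder* is left at the end. Every user outside $V(I)$ is inactive at least once in each round.

**Lemma 2 (Drift over rounds).** Let the arrivals be $(\lambda,B)$-regulated, with $\lambda\in\mathcal C$. Fix $\epsilon>0$, an integer $n_0\ge0$ and an interval $[s,t)$. Suppose that for every nonempty interval $I\subseteq[s,t)$ with $V(I)\neq\emptyset$ there is a vector $w\in[0,1]^M$, equal to $1$ on $V(I)$, such that
$$\sum_{\tau\in J}w\cdot\mu(\tau)\ge(w\cdot\lambda+\epsilon)|J|-B\tag{2}$$
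for every interval $J\subseteq I$ that follows the first $n_0$ rounds of $I$. Then
$$\Phi(t)\le\big(\Phi(s)-\epsilon(t-s)/2\big)^++KB,$$
where $K$ depends only on $M,F,\theta,\epsilon,n_0$.

*Proof.* Let $\epsilon_m=\epsilon(1-m2^{-M-1})$. We show by induction on $m\le2^M$ that a subinterval $I$ with $|\mathcal A(I)|\le m$ takes total backlog $x$ to at most
$$(x-\epsilon_m|I|)^++O(B).\tag{3}$$
The case $m=2^M$ is the lemma. For $m=0$ the interval is empty.

For the induction step, call the rounds and the remainder of $I$ its *pieces*. A piece without its last slot contains fewer than $m$ distinct active sets, and one slot adds at most $F+MB$ to the backlog. Hence every piece $J$ takes $x$ to at most $(x-\epsilon_{m-1}|J|)^++K'B$.

Call a round *long* if $(\epsilon_{m-1}-\epsilon_m)|J|\ge K'B$, and *short* otherwise. A long round takes $x$ to at most
$$\max\{x-\epsilon_m|J|,\ K'B\}.$$
By composition, the same bound holds for any run $J$ of consecutive long rounds.

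Let $J^*$ extend from the end of the first $n_0$ rounds to the end of the last short round. It is empty if no later round is short. Suppose that it is nonempty and starts with backlog $x$.

- Its last round has length $O(B)$, and every user outside $V(I)$ is inactive at some time in that round. These users therefore end $J^*$ with backlog $O(B)$.
- If $V(I)\ne\emptyset$, then $w\cdot Q$ starts $J^*$ at no more than $x$. By (2), it ends at no more than $x-\epsilon|J^*|+(M+1)B$. This bounds the final backlog of $V(I)$.

Thus $J^*$ takes $x$ to at most $(x-\epsilon|J^*|)^++O(B)$.

The interval $I$ now consists of at most $n_0+3$ parts: its first $n_0$ rounds, $J^*$, a run of long rounds, and the remainder. Each part satisfies a bound of the form (3). Composing these bounds gives (3) for $I$. ∎

The following policy maintains a version of the latest appearance record of Gurevich and Harrington [14].

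**Definition 3 (Seniority policy).** The state is an ordering of $\mathcal M$, which is used as the priority order. After each slot, the users that were inactive in it move to the back. Relative order within the active and inactive groups is preserved.

**Theorem 1.** For all $M$ and all SNRs:

(a) The seniority policy, which has $M!$ states, drains every $\lambda\in c\,\mathcal C$ for every $c<1$.

(b) For every policy with fewer than $M!$ states, there are $c<1$ and $\lambda\in c\,\mathcal C$ such that the constant arrivals $a(t)=\lambda$ make the queues unbounded.

*Proof.* Let $V=V(I)\neq\emptyset$. During the first round of $I$, every user outside $V$ moves behind all of $V$, and it stays behind $V$ for the rest of $I$. From then on $V$ receives rate $f(V)$. So (2) holds with $n_0=1$, $w=\mathbf 1_V$ and $\epsilon=(1-c)\min_if(\{i\})$. Lemma 2 gives (a).

For the converse, let $\mathcal R\subseteq\mathcal C$ be the convex hull of the finitely many vectors $r(\sigma,A)$. If constant arrivals $\lambda$ leave the queues bounded, then $\lambda\in\mathcal R$. If this holds throughout $c\,\mathcal C$ for every $c<1$, then $\mathcal R=\mathcal C$, because $\mathcal R$ is closed. Every extreme point of $\mathcal C$ is then one of the vectors $r(\sigma,A)$.

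The priority orders on $\mathcal M$ give $M!$ extreme points, which are distinct by strict concavity of the logarithm. All their coordinates are positive, so each requires $A=\mathcal M$. They therefore come from different states. ∎

**Remark.** Part (a) extends to fading. Let the gains follow an irreducible finite-state Markov chain, independent of the i.i.d. arrivals. Let $f_t$ describe the region in slot $t$, let $f$ be its stationary mean, and take $\theta$ above all single-user rates. The seniority order gives $V$ the rate $f_t(V)$. Enlarge $B_t$ so that it also bounds $|J|f(S)-\sum_{\tau\in J}f_\tau(S)$ for all $S$ and all intervals $J\subseteq[0,t)$. Then (2) holds, and $\mathbb EB_t^2=O(t)$ from every initial channel state. The proof of Lemma 1 gives strong stability in the interior of the throughput capacity region.

## IV. The Greedy Rate Allocation Policy

We apply the greedy policy of [5] to the active users, so that idle users release their share of the channel.

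**Definition 4 (Greedy policy).** Given strictly increasing concave utilities $u_i$, the greedy policy maximizes $\sum_{i\in A}u_i(R_i)$ over the vectors $R\in\mathcal C$ supported on $A$. Ties are broken in a fixed way.

This includes the weighted $\alpha$-fair utilities. The policy has one state. It is non-idling, since every maximal point of a polymatroid has full sum rate [1].

Our converses use lightly loaded users, called *decoys*, whose activity is controlled through their arrivals.

**Lemma 3.** Let user $j$ start with an empty queue. At the end of each slot $t$, one can choose $a_j(t)$ to make $j$ active or inactive in slot $t+1$, as desired. This can be done so that its arrivals in any interval exceed its service in that interval by at most $\theta$.

*Proof.* We maintain $Q_j\le\theta$. An active user receives a positive rate, so $Q_j(t)-\mu_j(t)<\theta$ in every slot. To make $j$ inactive, add nothing. To make it active, fill its queue to exactly $\theta$. The last claim follows from $0\le Q_j\le\theta$. ∎

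**Theorem 2.** (a) Let $\gamma_0$ solve $\gamma_0=e^{-2F\gamma_0}$. Every non-idling policy drains every $\lambda\in c\,\mathcal C$ for $c<\gamma_0$.

(b) Fix $0\le\nu<1$ and the SNR interval. Every policy with at most $M^\nu$ states satisfies
$$\gamma(\pi)\le(1+o(1))\frac{\ln\ln M}{(1-\nu)\ln M}.$$

In particular, for a fixed SNR interval, the greedy policy has efficiency $(1+o(1))\ln\ln M/\ln M$.

*Proof.* Under a non-idling policy, each active user receives at least
$$f(A)-f(A\setminus\{i\})\ge\frac{P_i}{2(1+P(A))}=\frac{P_i}{2}\,e^{-2\mu(\mathcal M)}.$$
Since $f(V)\le P(V)/2$, every $V\subseteq A$ satisfies $\mu(V)\ge f(V)e^{-2\mu(\mathcal M)}$.

The tangent to $e^{-2y}$ at $y=\gamma_0F$ gives $e^{-2y}\ge\gamma_0-2\gamma_0(y-\gamma_0F)$. With $\zeta=2\gamma_0f(V)$, it follows that
$$\mu(V)+\zeta\mu(\mathcal M)\ge\gamma_0\big(f(V)+\zeta F\big).$$
Hence (2) holds with $n_0=0$, $w=(\mathbf 1_V+\zeta\mathbf 1)/(1+\zeta)$ and $\epsilon=(\gamma_0-c)\min_if(\{i\})$. This proves (a).

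For the converse, set
$$k=\lceil\ln M\,\ln\ln M\rceil,\qquad T=\lfloor M^{1-\nu}/(3k^2)\rfloor.$$
Call user $i$ *exposed* if there are a state $\sigma_i$ and a set $H_i\not\ni i$ of at most $kT$ users such that $r_i(\sigma_i,A)>g_+(k)/k$ for every $k$-set $A$ that contains $i$ and avoids $H_i$.

Suppose that all users are exposed. Then at least $M^{1-\nu}\ge k(2kT+1)$ of them share a state $\sigma$. Among these, join $i$ and $j$ if $j\in H_i$ or $i\in H_j$. The average degree is at most $2kT$, so Turán's theorem gives an independent set $A$ of size $k$. Its users receive total rate greater than $g_+(k)\ge f(A)$ under $r(\sigma,A)$, which is impossible.

So some user $i$ is not exposed. Start with empty queues. Give $i$ the arrival $2g_+(k)/k$ in every slot, plus $\theta$ in slot $0$. Use the other users as decoys. In each slot $t\ge1$, present a $k$-set that contains $i$, avoids the decoys of the previous $T$ slots, and gives $i$ rate at most $g_+(k)/k$. Such a set exists because $i$ is not exposed. Then $Q_i(t)\to\infty$.

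Make this choice a fixed function of the state and the previous $T$ active sets. The service sequence is then eventually periodic. By Lemma 3, the decoys' arrivals are regulated at their mean service rates. These rates sum to at most $g_+(k)$, and each is at most $g_+(k)/T$. Applying (1) separately to user $i$ and to the decoys gives
$$\gamma(\pi)\le\frac{2g_+(k)}{k\,g_-(1)}+\frac{g_+(k)}{g_-(T)}.$$
The first term is $O(1/\ln M)$, and the second has the claimed asymptotics. This proves (b).

Finally, $2F=\ln M+O(1)$ gives $\gamma_0=(1+o(1))\ln\ln M/\ln M$. This matches (b) with $\nu=0$. ∎

## V. The Tradeoff Between Memory and Throughput

We now turn to the main result.

**Theorem 3.** Fix $\beta\ge1$ and the SNR interval.

(a) For every $0<c<\beta/(\beta+1)$ there is a constant $D$ such that, for all large $M$, some non-idling policy with at most $D\ln^\beta M$ bits of memory drains every $\lambda\in c\,\mathcal C$.

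(b) For every constant $D$, every policy with at most $D\ln^\beta M$ bits of memory satisfies
$$\gamma(\pi)\le\frac{\beta}{\beta+1}+o(1).$$

For $\beta>1$, it follows that the best efficiency with $\ln^\beta M$ bits converges to $\beta/(\beta+1)$. To see this, apply (a) with a slightly smaller exponent.

Informally, the fraction arises as follows. Suppose that $u$ users are overloaded. With $b$ bits a policy can single out about $b$ of them. It can also give priority to a random $1/\ln M$ portion of all users at little cost, since the total traffic is only $O(\ln M)$. It thus delivers about $\frac12\ln(b+u/\ln M)$ to the overloaded users, whose demand can be $\frac c2\ln u$. The ratio is worst near $u=b\ln M$.

Throughout the proof, $L=\lceil\ln M\rceil$ and $M$ is large. In particular $F+1\le L$.

### A. Hash families

Let $k=L^\beta/\ln L$ and $m_j=2^{j^2}$ for $j\ge1$. Call level $j$ *fine* if $m_j\le k$, and *coarse* otherwise. Define the following parameters.

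| | $v_j$ | $l_j$ | $R_j$ | $n_j$ |
|---|---|---|---|---|
| fine | $m_j$ | $m_j$ | $\lceil M^{5/m_{j+1}}\rceil\,\lceil L^{3\beta}\rceil$ | $R_j^3$ |
| coarse | $Lm_j$ | $1$ | $v_{j+1}$ | $L$ |

Note that $v_{j+1}\ge2v_j$. Let $j_{\max}$ be the largest $j$ with $m_j\le M$.

A *seed* is a collection of maps $\phi_j:\mathcal M\to\{1,\dots,n_j\}$ for $j\le j_{\max}$. The fibers of $\phi_j$ are called *cells*. Let $\mathcal H_j$ be the list of all unions of $l_j$ cells, with repetition allowed, indexed by the $n_j^{l_j}$ tuples of labels. For every seed,
$$|V|\ge v_j\quad\Longrightarrow\quad|H\cap V|\ge m_j\ \text{ for some }H\in\mathcal H_j.\tag{4}$$
At a fine level, take the cells of $m_j$ members of $V$. At a coarse level, use the pigeonhole principle.

Call a seed *good for* $\lambda$ if, for every $j\le j_{\max}$ and every $H\in\mathcal H_j$, one can delete at most $2v_{j+1}$ users from $H$ so that the remaining users have total rate at most $6$ under $\lambda$.

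**Lemma 4.** There is a list of $M^5$ seeds such that, for every $\lambda\in\mathcal C$, all but at most $M^2$ of them are good for $\lambda$.

*Proof.* We use the following Chernoff bound. If $X$ is a sum of independent $[0,1]$-valued variables and $y\ge6\,\mathbb EX$, then $\Pr(X\ge y)\le2^{-y}$.

Fix $x\ge0$ with $x(\mathcal M)\le L$, and choose a seed uniformly at random. At level $j$, call the $R_j$ users with the largest $x_i$ *large*, or all users if $R_j\ge M$. The others are *small*, and they have $x_i\le L/R_j$.

For a fixed tuple of labels, the small users in $H$ have expected total rate at most $Ll_j/n_j\le1$. So the probability that they exceed $6$ in some $H\in\mathcal H_j$ is at most
$$n_j^{l_j}\,2^{-6R_j/L}.\tag{5}$$
At a fine level, $l_j$ and $L$ are at most $R_j^{1/3}$. Hence (5) is at most
$$\exp\big(3R_j^{1/3}\ln R_j-4R_j^{2/3}\big)\le e^{-L^2}\le M^{-5}.$$
At a coarse level,
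$$R_j/L=2^{2j+1}m_j\ge4^{\sqrt{\log_2k}}\,k\ge2L.$$
Hence (5) is at most $L2^{-12L}\le M^{-5}$.

It remains to count the large users in $H$. At a coarse level there are at most $v_{j+1}$ large users altogether. At a fine level, reveal their cells one at a time. Each lands in a cell occupied by an earlier large user with conditional probability at most $R_j/n_j$. The probability of at least $m_{j+1}$ such collisions is at most
$$(R_j^2/n_j)^{m_{j+1}}=R_j^{-m_{j+1}}\le M^{-5}.$$
Outside this event, any $l_j$ cells contain at most $l_j+m_{j+1}\le2v_{j+1}$ large users.

A random seed therefore fails to be good for $x$ with probability at most $2j_{\max}M^{-5}\le M^{-4}$. Among $M^5$ independent seeds, more than $M^2$ fail with probability at most $2^{-M^2}$.

Take a union bound over the at most $(ML+1)^M$ such vectors $x$ whose entries are multiples of $1/M$. Some list works for all of them. Rounding the entries of $\lambda\in\mathcal C$ upward gives one of these vectors, and a seed good for the rounded vector is good for $\lambda$. ∎

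### B. Achievability

Choose $\rho$ with $1+1/\beta<\rho<1/c$. For large $M$ we have $L\le k^{\rho-1}$, so $v_j\le m_j^\rho$ for all $j$. Choose $j_0$, independently of $M$, such that
$$g_-(m_j)\ge c\,g_+(5m_{j+1}^\rho)+6j+1\qquad\text{for all }j\ge j_0.\tag{6}$$
This is possible because the two sides are asymptotic to $\frac{\ln2}{2}j^2$ and $c\rho\frac{\ln2}{2}j^2$. Put $k_0=m_{j_0}$. For large $M$, level $j_0$ is fine, so $v_{j_0}=k_0$.

A *register* consists of a cyclic list of sets of users, a threshold $m$, and a pointer into the list. If the set $H$ under the pointer has $|H\cap A(t)|<m$, the pointer advances one place at the end of slot $t$. Otherwise it stays.

**Definition 5 (Register policy).** The policy has a counter that selects one of the seeds of Lemma 4. It also has the following registers, in this order.

1. For $d=1,\dots,k_0$, an *exact* register lists all $d$-subsets of $\mathcal M$ and has threshold $d$.
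2. For $j=1,\dots,j_{\max}$, a *hashed* register lists $\mathcal H_j$ for the current seed and has threshold $m_j$.

Priority goes to the users in the first register's current set, then to the remaining users in the second register's set, and so on. Users in none of these sets come last. Ties are broken by index.

The first register runs through $\{1\},\dots,\{M\}$. Each time it returns to $\{1\}$, a new *epoch* begins and the seed counter advances cyclically.

*Proof of Theorem 3(a).* The proof has three steps.

*Step 1: Memory.* The seed counter and the exact registers use $O(L)$ bits. At a fine level,
$$l_j\ln n_j\le15L\,2^{-2j-1}+O(m_j\ln L).$$
These terms sum to $O(L+k\ln L)=O(L^\beta)$. The coarse levels use $O(\sqrt L\ln L)$ bits in total. The memory is therefore $O(L^\beta)$.

*Step 2: Epochs with a good seed.* Fix $\lambda\in c\,\mathcal C$ and put $\epsilon=\min\{1,(1-c)g_-(1)\}$. Let $I$ be an interval inside an epoch whose seed is good for $\lambda$, and suppose that $V=V(I)\neq\emptyset$. We verify (2).

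Call a set in a register's list *persistent* if it meets the threshold in every slot of $I$. A pointer never leaves a persistent set during $I$. If it starts a round at any other set, it moves during that round. Let $n_0$ be the length of the longest list. After $n_0$ rounds, every register whose list contains a persistent set rests at one.

Suppose first that $|V|\le k_0$. The persistent sets of an exact register are subsets of $V$. So the first $|V|$ exact registers rest at subsets of $V$, and the last of them rests at $V$ itself. Hence $V$ is an initial segment of the priority order and receives $f(V)\ge\lambda(V)+\epsilon$. We take $w=\mathbf 1_V$.

Suppose now that $|V|>k_0$. Choose $j$ with $v_j\le|V|<v_{j+1}$, so that $j_0\le j\le j_{\max}$. All exact registers rest at subsets of $V$. By (4), the first $j$ hashed registers rest at persistent sets $H_1,\dots,H_j$. Let
$$W=V\cup H_1\cup\dots\cup H_j.$$
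The sets held by these registers together form an initial segment of the priority order. This segment lies in $W$ and always contains at least $m_j$ active users. So $W$ receives at least $g_-(m_j)$ in each slot.

Since the seed is good, we can delete at most
$$|V|+\sum_{i\le j}2v_{i+1}\le5v_{j+1}$$
users from $W$ and leave total arrival rate at most $6j$. Therefore, by (6),
$$\lambda(W)\le c\,g_+(5v_{j+1})+6j\le g_-(m_j)-1.$$
We take $w=\mathbf 1_W$. Thus Lemma 2 applies inside every epoch with a good seed.

*Step 3: Combining the epochs.* Under any seed, the user held by the first register receives $f(\{i\})\ge\lambda_i+\epsilon$ while it is active. If the pointer reaches this user when the total backlog is $x$, it leaves within $(x+B)/\epsilon+1$ slots. Up to that time the backlog is at most $(1+F/\epsilon)x+O(B)$.

An epoch consists of at most $M$ such stays. If it starts with backlog $x$, it therefore lasts at most $K(x+B)$ slots, and up to its end
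$$\Phi\le(1+F/\epsilon)^Mx+KB.\tag{7}$$

In every epoch except possibly the initial one, each user is inactive at least once. The longest queue starts the epoch with at least $x/M$ and loses at most $F$ per slot. So the epoch lasts at least $(x/M-\theta)/F$ slots. If its seed is good, Lemma 2 bounds its final backlog by
$$\Big(1-\frac{\epsilon}{2MF}\Big)x+K'B.\tag{8}$$

Among $M^5$ consecutive epochs, at most $M^2$ have a seed that is not good. The product of the corresponding coefficients of $x$ in (7) and (8) is at most
$$\exp\Big(-(M^5-M^2)\frac{\epsilon}{2MF}+M^3\ln(1+F/\epsilon)\Big).$$
This is less than $1$ for large $M$, because $F=O(\ln M)$.

Hence, for some $\xi<1$, epoch $n$ starts with backlog at most $K''(\xi^n\Phi(0)+B)$. The epochs with $\xi^n\Phi(0)>B$ come first and have total length $O(\Phi(0))$. In all later epochs, $\Phi=O(B)$ by (7). The policy thus drains $\lambda$. ∎

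### C. Converse

A nonempty family $\mathcal G$ of sets is *$\kappa$-spread* if every set $S$ is contained in at most $\kappa^{-|S|}|\mathcal G|$ of its members. We use the following result, due to [11] and refined by Frankston, Kahn, Narayanan and Park [15]. The form below is [16, Theorem 1.2].

**Lemma 5 (Spread lemma).** There is an absolute constant $C_0\ge1$ with the following property. Let $\kappa>1$, and let $\mathcal G$ be a $\kappa$-spread family of subsets of a finite set, each of size at most $u$, where $u\ge2$. Keep each element independently with probability $p\ge C_0(\ln u)/\kappa$. Then the resulting set contains a member of $\mathcal G$ with probability at least $0.9$.

As Bell, Chueluecha and Warnke [17] observe, one can apply this to the classes of a random coloring with $2q$ colors and take expectations. It follows that if $\kappa\ge2C_0q\ln u$, a $\kappa$-spread family of nonempty sets of size at most $u$ has $q$ pairwise disjoint members.

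*Proof of Theorem 3(b).* We find a set of users that can be hidden among decoys in every state, even after the policy has made some of them inactive. We then overload this set.

We may assume $D\ge1$. Let $b=\lceil DL^\beta\rceil$, so that the policy has at most $2^b$ states. Define
$$u=bL,\qquad q=\lceil\ln u\rceil,\qquad\kappa=\lceil2C_0q\ln u\rceil,\qquad n=4\kappa u,$$
$$\ell=\frac{g_-(M)}{qM},\qquad\eta=\frac{g_+(qu)}{\ell M},\qquad z=b+1+2\eta n\log_2(n+1),$$
$$y=g_+(z)+\frac{g_+(qu)}{q}.$$
Here $q=\Theta(\ln L)$, $\eta=O(q^2/L)$ and $z=O(bq^5)$. Thus $n\le M$ and $z<u$ for large $M$. Moreover,
$$y=\tfrac12(\beta+o(1))\ln L,\qquad g_-(u)=\tfrac12(\beta+1+o(1))\ln L.\tag{9}$$

Call a $u$-set $U$ *exposed* if there are a state $\sigma_U$, a set $V_U\subseteq U$, and a set $H_U\subseteq\mathcal M\setminus U$ with $|H_U|\le\eta M$, such that $r(\sigma_U,A)$ gives $U$ total rate greater than $y$ whenever
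$$A\cap U=V_U,\qquad A\cap H_U=\emptyset,\qquad|A|\le qu.\tag{10}$$
Steps 1–3 show that some $U$ is not exposed. Suppose otherwise, and fix a triple $(\sigma_U,V_U,H_U)$ for each $U$.

*Step 1: A common state and a common forbidden set.* Choose a uniformly random $n$-set $X\subseteq\mathcal M$, and then a uniformly random $u$-set $U\subseteq X$. Given $U$, the mean of $|H_U\cap X|$ is
$$|H_U|\,\frac{n-u}{M-u}\le\eta n.$$
By averaging and Markov's inequality, we can fix $X$ so that at least half of its $u$-subsets satisfy $|H_U\cap X|\le2\eta n$.

For these subsets, the pair $(\sigma_U,H_U\cap X)$ takes at most $2^b(n+1)^{2\eta n}$ values. So there is a family $\mathcal F$ of at least $2^{-z}\binom nu$ subsets that share one pair $(\sigma,H)$. The set $H$ is disjoint from every member of $\mathcal F$.

*Step 2: A sunflower with a small core.* For $Y\subseteq Z\subseteq X$, let
$$\mathcal F_{Z,Y}=\{U\in\mathcal F:\ Z\subseteq U,\ V_U\cap Z=Y\}.$$
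Choose $(Z,Y)$ to maximize $(2\kappa)^{|Z|}|\mathcal F_{Z,Y}|$. Comparison with $(\emptyset,\emptyset)$ gives
$$2^{-z}\binom nu\le(2\kappa)^{|Z|}|\mathcal F_{Z,Y}|\le(2\kappa)^{|Z|}\Big(\frac un\Big)^{|Z|}\binom nu=2^{-|Z|}\binom nu.$$
Hence $|Z|\le z<u$.

For $S\subseteq X\setminus Z$, maximality shows that the number of members of $\mathcal F_{Z,Y}$ containing $S$ is
$$\sum_{Y'\subseteq S}|\mathcal F_{Z\cup S,\,Y\cup Y'}|\le2^{|S|}(2\kappa)^{-|S|}|\mathcal F_{Z,Y}|.$$
So the family $\{U\setminus Z:U\in\mathcal F_{Z,Y}\}$ is $\kappa$-spread. By the consequence of Lemma 5, there are $U_1,\dots,U_q\in\mathcal F_{Z,Y}$ whose *petals* $U_j\setminus Z$ are pairwise disjoint.

*Step 3: One active set that fits every petal.* Let $A=V_{U_1}\cup\dots\cup V_{U_q}$, so that $|A|\le qu$. The sets $V_{U_j}$ agree on $Z$ and the petals are disjoint, so $A\cap U_j=V_{U_j}$. Also $A\subseteq X\setminus H$, so $A$ avoids every $H_{U_j}$. Thus $A$ satisfies (10) for all $q$ sets.

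Under $r(\sigma,A)$, the core $Z$ receives at most $g_+(z)$. The total rate is at most $g_+(qu)$, so some petal receives at most $g_+(qu)/q$. The corresponding $U_j$ receives at most $y$, a contradiction.

*Step 4: The arrivals.* Let $U$ be a $u$-set that is not exposed. Start with empty queues, and give each user in $U$ the constant arrival $(y+1)/u$. Use all other users as decoys.

Divide time into frames of $T=\lceil g_+(1)/\ell\rceil$ slots. Let $H(t)$ be the set of decoys that have received service at least $\ell T$ in the current frame before slot $t$. We will always keep $|A(t)|\le qu$. The total service in a frame is then at most $Tg_+(qu)$, and so
$$|H(t)|\le g_+(qu)/\ell=\eta M.$$

The state $\sigma(t)$, the set $H(t)$ and the active members of $U$ in slot $t$ are all determined before we choose the decoys' arrivals in slot $t-1$. Since $U$ is not exposed, there is a set $A$ with these properties:

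- it contains exactly those members of $U$ that are active;
- it avoids $H(t)$ and has size at most $qu$;
- the vector $r(\sigma(t),A)$ gives $U$ total rate at most $y$.

By Lemma 3 we can make $A(t)=A$. The total backlog of $U$ then grows by at least $1$ in every slot.

Each decoy receives at most $\ell T+g_+(1)\le2\ell T$ per frame. By Lemma 3, its arrivals are regulated at rate $2\ell$. Applying (1) separately to $U$ and to the decoys, and then using (9), gives
$$\gamma(\pi)\le\frac{y+1}{g_-(u)}+\frac2q=\frac{\beta}{\beta+1}+o(1).\qquad∎$$

## VI. Conclusion

We examined how far memory can replace queue-length information on a Gaussian MAC with fixed gains. For deterministic policies that serve every active user, the whole region can be stabilized, and this takes exactly $M!$ states. With SNRs in a fixed interval, the greedy policy retains a vanishing fraction of the region, while $O(\ln^\beta M)$ bits attain any fraction below $\beta/(\beta+1)$ and none above it.

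The converses in Theorems 2 and 3 use regulated arrivals that depend on the policy. Whether they hold for i.i.d. arrivals, for randomized policies, or for policies that may withhold service from an active user remains open. So does the precise transition between $M^\nu$ states, $\nu<1$, and a large power of $M$. Finally, memory here counts states and not the size of the transition table. An explicit construction of the seeds in Lemma 4 would be needed for an efficient implementation.
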